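# Methods of Multipliers Based on Bregman Distances with Non-Summable Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein proved that Bregman methods of multipliers converge on convex programs with a KKT pair when the subproblems are stopped by a gradient test with summable tolerances. This paper analyzes the same algorithm when the tolerances merely tend to zero. If the program is primal and dual feasible and the kernel is separable, all limit points of the multipliers are dual solutions. For the usual separable kernels, the whole multiplier sequence converges if a KKT pair exists, the data are differentiable apart from a polyhedral term in the objective, and only affine constraints have non-unique multipliers. This class includes all solvable linear and convex quadratic programs. An example shows that the restriction on the multipliers cannot be dropped. A damped update, however, converges for every Bregman kernel and every program with a KKT pair, provided the products of stepsizes and tolerances tend to zero. Finally, for a class of kernels including the quadratic one, the primal iterates approach a nonempty bounded solution set whenever the subproblem gradients tend to zero. This last result assumes either Slater's condition, or analytic constraints and an objective that is finite apart from a polyhedral term. In the second case, no Lagrange multiplier need exist.

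## 1 Introduction

Consider the convex program

$$\min\ f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

in which $g=(g_1,\dots,g_m)$ and $f,g_1,\dots,g_m:\mathbb R^n\to(-\infty,+\infty]$ are closed proper convex functions. Given a Bregman function $h$ (see Section 2.2), put $h^\oplus(v)=\sup_{p\ge0}\{\langle v,p\rangle-h(p)\}$. Iteration $k$ of the associated method of multipliers finds an approximate minimizer $x^k$ of the augmented Lagrangian

$$\phi_k(x)=f(x)+\frac1{c_k}h^\oplus\big(\nabla h(p^{k-1})+c_kg(x)\big), \tag{2}$$

and then sets

$$p^k=\nabla h^\oplus\big(\nabla h(p^{k-1})+c_kg(x^k)\big). \tag{3}$$

The kernels $\frac12\sum p_i^2$, $\sum p_i\log p_i$, and $\frac23\sum|p_i|^{3/2}$ give the quadratic, exponential, and cubic methods.

Eckstein [4] proposed accepting $x^k$ as soon as some $y^k\in\partial\phi_k(x^k)$ satisfies

$$\|y^k\|\le\frac{\epsilon_k}{\max\{\beta,\|x^k\|\}}, \tag{4}$$

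where $\beta>0$ is fixed. He proved that $\{p^k\}$ converges to a dual solution if a KKT pair exists, $\inf_kc_k>0$, and $\sum_kc_k\epsilon_k<\infty$. The rule that he describes as ideal is weaker in two respects, having neither a weight nor a summability requirement:

$$\|y^k\|\le\epsilon_k,\qquad\epsilon_k\to0. \tag{5}$$

Summability is a real restriction. It excludes $\epsilon_k=1/k$, and it tightens whenever the penalty parameters $c_k$ grow.

Other proofs of multiplier convergence also control the accumulated error. The classical analyses [9, 15] assume summability of errors measured in function value. For the quadratic method, Eckstein and Silva [5] bound each error by the progress of the iteration, and Alves and Svaiter [1] proved full dual convergence under that rule. Laude [10] treats inexact Bregman methods with an added primal proximal term. Li, Rockafellar, and Sun [11] use summable residuals with a weight like that in (4). In the quadratic setting, they remove the weight when a KKT pair exists and the primal solution set is bounded.

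Results that allow non-summable errors have different conclusions. They include ergodic error bounds [21] and the approximation of solutions by the Euclidean proximal point method [23]. Yin and Osher [22] showed that the quadratic method "forgets" errors on piecewise linear problems with equality constraints, a phenomenon related to Proposition 3.8 below. Programs without multipliers are studied in [2], again with errors measured in function value.

This paper assumes only that $\epsilon_k\to0$, at any speed. Its main results are the following.

- **Dual limit points** (Proposition 3.4). If (1) is primal and dual feasible and $h$ is separable, every limit point of $\{p^k\}$ is a dual solution. If the dual solution set is nonempty and bounded, $\{p^k\}$ approaches it for every Bregman function. No primal solution is needed.
- **Full dual convergence** (Proposition 3.8). Suppose a KKT pair exists, $f$ is differentiable plus polyhedral, the $g_i$ are differentiable, and the non-affine constraints have unique multipliers. Then $\{p^k\}$ converges, for a class of separable kernels containing the three above. Both solution sets, and the sequence $\{c_k\}$, may be unbounded.
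- **The ideal rule** (Proposition 4.6). For a class of kernels containing the quadratic and cubic ones, (5) makes $\{x^k\}$ approach the primal solution set, if that set is nonempty and bounded. One needs either Slater's condition, or analytic constraints and an objective that is finite plus polyhedral. Multipliers need not exist in the second case.

To my knowledge, the last two results are new even for the quadratic method.

Full dual convergence of the unmodified algorithm does not extend to all convex programs. Proposition 5.1 gives a polynomial counterexample whenever $\sum_k\epsilon_k^r=\infty$ for some $r>1$. Proposition 5.2 recovers convergence for all programs and kernels treated in [4] by damping the update, provided $c_k\epsilon_k\to0$.

Section 2 collects background material. Sections 3 and 4 treat the dual and primal iterates, Section 5 contains the counterexample and the damped method, and Section 6 verifies that the iterates exist.

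## 2 Theoretical Background

We write $N_C(x)$ for the normal cone of a convex set $C$ at $x$, and $e^i$ for the $i$th unit vector.

### 2.1 Duality and Polyhedra

Let $X=\operatorname{dom}f$. For $x\in X$ and $p\ge0$, define

$$L(x,p)=f(x)+\langle p,g(x)\rangle,\qquad Q_0(p)=\inf_{x\in X}L(x,p).$$

Both $L(\cdot,p)$ and $\phi_k$ are taken to be $+\infty$ outside $X$. Let $f^*$ be the optimal value of (1) and $X^*$ its solution set. Put

$$q^*=\sup_{p\ge0}Q_0(p),\qquad P_\gamma=\{p\ge0\mid Q_0(p)\ge\gamma\},\qquad P^*=P_{q^*}.$$

When $q^*=f^*$, the elements of $X^*\times P^*$ are called *KKT pairs*. The next assumption is in force throughout.

**Assumption 2.1** *Each $g_i$ is finite on $X$, some $x\in X$ has $g(x)\le0$, and some $p\ge0$ has $Q_0(p)>-\infty$.*

Thus $-\infty<q^*\le f^*<\infty$. Define the cone

$$W=\{d\ge0\mid\langle d,g(x)\rangle\ge0\ \ \forall x\in X\},$$

and note that $P_\gamma+W\subseteq P_\gamma$ for all $\gamma$.

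**Lemma 2.2** *Let $\gamma\in\mathbb R$ and $z^k\ge0$, with $\liminf_kL(x,z^k)\ge\gamma$ for each $x\in X$. Then all limit points of $\{z^k\}$ lie in $P_\gamma$. If $\|z^k\|\to\infty$, all limit points of $\{z^k/\|z^k\|\}$ lie in $W$. If some $P_{\gamma'}$ is nonempty and bounded, then $\{z^k\}$ is bounded.*

**Proof.** For the first two claims, fix $x$ and take limits in $L(x,z^k)$ and $L(x,z^k)/\|z^k\|$. The hypothesis of the third claim forces $W=\{0\}$. □

**Lemma 2.3** *Let $\Phi$ be a polyhedron and $T$ a linear map. If $w^k\in\Phi$ and $Tw^k\to b$, there are $\hat w^k\in\Phi$ with $T\hat w^k=b$ and $\hat w^k-w^k\to0$.*

**Proof.** The set $T\Phi$ is a polyhedron, hence closed, so $\Phi\cap T^{-1}(b)\ne\emptyset$. By Hoffman's error bound [8], the distance from $w^k$ to this set is at most a constant times $\|Tw^k-b\|$. □

### 2.2 Bregman Functions

Let $D(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle$. The standing assumption on $h$ is that of [4].

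**Assumption 2.4** *There is an open convex set $S\supseteq\mathbb R^m_{++}$ such that:*

*(i) $h$ is finite, continuous, and strictly convex on $\operatorname{cl}S$, is $+\infty$ elsewhere, and is essentially smooth;*

*(ii) the sets $\{q\in S\mid D(p,q)\le\alpha\}$ are bounded for all $p\in\operatorname{cl}S$ and $\alpha\ge0$;*

*(iii) $D(p,q^k)\to0$ whenever $q^k\in S$ and $q^k\to p$.*

The function $h^\oplus$ is then nondecreasing and essentially smooth [4, Lemma 2.11]. Expanding the definition of $D$ gives, for $z\in\operatorname{cl}S$ and $p,q\in S$,

$$D(z,q)-D(z,p)=D(p,q)+\langle\nabla h(q)-\nabla h(p),p-z\rangle. \tag{6}$$

**Proposition 2.5** [17, Theorem 2.4] *Let $z^k\in\operatorname{cl}S$ and $q^k\in S$ satisfy $D(z^k,q^k)\to0$. If either sequence converges, both converge to the same point.*

The kernel is *separable* if $h(p)=\sum_ih_i(p_i)$. In that case each $h_i'$ is strictly increasing, and $D$ is a sum of scalar distances $D_i$. We call $h$ *moderate* if it is separable and each $h_i'$ is uniformly continuous on $[1,\infty)$. The three kernels of Section 1 are moderate.

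**Lemma 2.6** *Let $P\subseteq\mathbb R^m_+$ be nonempty and closed, and let $q^k\in S$ satisfy $\operatorname{dist}(q^k,P)\to0$. Suppose that $\{q^k\}$ is bounded, or that $P$ is a polyhedron and $h$ is moderate. Then $\inf_{z\in P}D(z,q^k)\to0$.*

**Proof.** It suffices to show that every subsequence has a further subsequence along which the conclusion holds. In the bounded case, take a convergent one and use Assumption 2.4(iii).

In the other case, we may suppose that each coordinate of $q^k$ converges in $[0,\infty]$. Let $I$ index the coordinates with limit $0$. Applying Lemma 2.3 to the Euclidean projections of the $q^k$ onto $P$ gives $z^k\in P$ with $z^k-q^k\to0$ and $z_i^k=0$ for $i\in I$. For $i\in I$, Assumption 2.4(iii) gives $D_i(0,q_i^k)\to0$. For $i\notin I$,

$$D_i(z_i^k,q_i^k)\le|h_i'(z_i^k)-h_i'(q_i^k)|\,|z_i^k-q_i^k|\to0,$$

since $h_i'$ is uniformly continuous on $[t,\infty)$ for every $t>0$. □

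## 3 The Algorithm and Convergence of the Dual Iterates

The following method is Algorithm 3.1 of [4] without its summability condition.

**Algorithm 3.1** *Choose $p^0\in S$, $\beta>0$, stepsizes $c_k\ge\underline c>0$, and tolerances $\epsilon_k\ge0$ with $\epsilon_k\to0$. For $k\ge1$, find $x^k$ and $y^k\in\partial\phi_k(x^k)$ satisfying (4), and define $p^k$ by (3).*

We begin with a version of [4, Lemma 3.3] that will also serve in Sections 4 and 5.

**Lemma 3.2** *Let $\xi\in\mathbb R^m$, $y\in\mathbb R^n$, and $c>0$. Suppose $\bar x$ minimizes $f+c^{-1}h^\oplus(\xi+cg(\cdot))-\langle y,\cdot\rangle$ over a convex set $C\subseteq X$, and $p=\nabla h^\oplus(\xi+cg(\bar x))$ exists. Then $p\in S\cap\mathbb R^m_+$, and with $u=(\xi-\nabla h(p))/c$,*

$$g(\bar x)+u\le0,\qquad p_i\,(g_i(\bar x)+u_i)=0\quad\forall i, \tag{7}$$

$$L(x,p)\ge L(\bar x,p)+\langle y,x-\bar x\rangle\quad\forall x\in C. \tag{8}$$

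*If $\xi=\nabla h(q)$ with $q\ge0$, then also*

$$L(\bar x,p)-L(\bar x,q)\ge\langle u,q-p\rangle\ge0. \tag{9}$$

**Proof.** Put $v=\xi+cg(\bar x)$. Conjugacy and the sum rule [13, Theorems 23.5 and 23.8] give $v\in\partial h(p)+N_{\mathbb R^m_+}(p)$. Essential smoothness forces $p\in S$, and (7) follows.

For $x\in C$ and $0<t<1$, compare $\bar x$ with $\bar x+t(x-\bar x)$. Convexity of $f$ and $g$ and monotonicity of $h^\oplus$ yield

$$t\langle y,x-\bar x\rangle\le t\big(f(x)-f(\bar x)\big)+\frac1c\Big[h^\oplus\big(v+tc(g(x)-g(\bar x))\big)-h^\oplus(v)\Big].$$

Dividing by $t$ and letting $t\downarrow0$ gives (8). Finally, (9) follows from (7) and the monotonicity of $\nabla h$. □

The lemma applies to each iteration with $C=X$. Define

$$u^k=\frac{\nabla h(p^{k-1})-\nabla h(p^k)}{c_k},\qquad\ell_k=L(x^k,p^k)=f(x^k)-\langle p^k,u^k\rangle.$$

For every $z\ge0$, (6) and (7) give

$$D(z,p^{k-1})-D(z,p^k)=D(p^k,p^{k-1})+c_k\big[f(x^k)-\langle z,u^k\rangle-\ell_k\big], \tag{10}$$

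$$f(x^k)-\langle z,u^k\rangle\ge L(x^k,z)\ge Q_0(z). \tag{11}$$

These relations do not involve the stopping test. The test (4) implies $y^k\to0$ and $\langle y^k,x^k\rangle\to0$, so (8) gives

$$\liminf_{k\to\infty}\big[L(x,p^k)-\ell_k\big]\ge0\qquad\forall x\in X. \tag{12}$$

Since the errors cannot be summed, we compare each iterate with the most recent one at which $\ell_k$ was nearly optimal. Last-index arguments of this type are familiar in fixed point theory; see [12].

**Lemma 3.3** *One has $q^*\le\limsup_k\ell_k\le f^*$. Given $\gamma<q^*$, let $j(k)$ be the largest $j\le k$ with $\ell_j>\gamma$. Then $j(k)$ is defined for large $k$, $j(k)\to\infty$, and*

$$D(z,p^k)\le D(z,p^{j(k)})\qquad\forall z\in P_\gamma. \tag{13}$$

**Proof.** If $\limsup_k\ell_k<Q_0(z)$ for some $z\ge0$, then (10) and (11) would give $D(z,p^k)\to-\infty$. This proves the lower bound, and with it the first two claims about $j(k)$. The upper bound follows from (12) at feasible points $x$. For $j(k)<i\le k$ and $z\in P_\gamma$, we have $\ell_i\le\gamma\le Q_0(z)$, so $D(z,p^i)\le D(z,p^{i-1})$. □

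**Proposition 3.4** *Under Assumptions 2.1 and 2.4, Algorithm 3.1 has the following properties.*

*(i) If $h$ is separable or $\{p^k\}$ is bounded, every limit point of $\{p^k\}$ is a dual solution.*

*(ii) If $P^*$ is nonempty and bounded, then $\operatorname{dist}(p^k,P^*)\to0$. In particular, $\{p^k\}$ converges when the dual solution is unique.*

**Proof.** Fix $\gamma<q^*$. By (12), Lemma 2.2 applies to $\{p^{j(k)}\}$. Suppose $p^{j(k)}\to z$ along some subsequence of indices $k$. Then $z\in P_\gamma$, and (13) and Assumption 2.4(iii) give $D(z,p^k)\to0$ along that subsequence. By Proposition 2.5, $p^k\to z$ along it too.

For (i), let $p^k\to\bar p$ along a subsequence. If the corresponding points $p^{j(k)}$ have a limit point, the preceding observation gives $\bar p\in P_\gamma$. Otherwise $h$ is separable, and we may assume that $\|p^{j(k)}\|\to\infty$ and $p^{j(k)}/\|p^{j(k)}\|\to d\in W$.

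The function $z\mapsto D(z,p^k)-D(z,p^{j(k)})$ is affine. By (13), it is nonpositive on the nonempty set $P_\gamma$, which recedes in the direction $d$. Hence

$$\sum_{i=1}^md_i\big(h_i'(p_i^{j(k)})-h_i'(p_i^k)\big)\le0.$$

Far along the subsequence, however, $p_i^{j(k)}>p_i^k$ whenever $d_i>0$, so the sum is positive. This contradiction shows that $\bar p\in P_\gamma$. As $\gamma<q^*$ was arbitrary, $\bar p\in P^*$.

In case (ii), Lemma 2.2 shows that $\{p^{j(k)}\}$ is bounded. By the first paragraph, every subsequence of $\{p^k\}$ has a convergent subsequence. Thus $\{p^k\}$ is bounded, and (i) applies. □

What remains is to decide whether the multipliers can wander along $P^*$. We show that they cannot when the non-uniqueness is confined to affine constraints. Let $\mathcal A$ index the affine functions $g_i$, and let $\mathcal N$ index the others.

**Assumption 3.5** *A KKT pair $(x^*,p^*)$ exists, and:*

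*(i) $f=f_0+f_1$, where $f_0$ is closed proper convex, finite near $x^*$, and differentiable at $x^*$, and $f_1$ is proper polyhedral convex;*

*(ii) each $g_i$ is finite on $\mathbb R^n$ and differentiable at $x^*$;*

*(iii) every $p\in P^*$ has $p_{\mathcal N}=p^*_{\mathcal N}$.*

Conditions (ii) and (iii) are automatic for linear constraints, including equations written as pairs of inequalities. The term $f_1$ can represent, for example, an $\ell_1$ penalty or bounds kept in the subproblems.

The next lemma is the key estimate: its bound does not depend on the number of steps. For the Euclidean kernel, it is closely related to the Lipschitz continuity of polyhedral Skorokhod maps [3]. The sign argument that makes it independent of the kernel comes from the theory of scaled projections [18].

**Lemma 3.6** *Let $h$ be separable and $P$ a nonempty polyhedron. There is a constant $C_P$, depending only on $P$, with the following property. Suppose $q^k\in S$ and $z^k\in P$ satisfy*

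$$\|q^k-z^k\|\le\delta\quad(k\ge k_0),\qquad\nabla h(q^{k-1})-\nabla h(q^k)\in N_P(z^k)\quad(k>k_0).$$

*Then $\|q^j-q^k\|\le C_P\delta$ for all $k\ge j\ge k_0$.*

**Proof.** Write $P=\{z\mid\langle a^r,z\rangle\le b_r,\ r=1,\dots,N\}$ with unit vectors $a^r$. We claim that there is a $\chi\ge1$, depending only on the $a^r$, such that for distinct $q,q'\in S$ and any index set $J$,

$$\nabla h(q)-\nabla h(q')\in\operatorname{cone}\{a^r\mid r\in J\}\quad\Longrightarrow\quad\|q-q'\|\le\chi\max_{r\in J}\langle a^r,q-q'\rangle. \tag{14}$$

Let $O$ be the closed cone of vectors $d$ such that, for each $i$, either $d_i=0$ or $d_i(q_i-q_i')>0$. By separability, $\langle\nabla h(q)-\nabla h(q'),d\rangle>0$ for all nonzero $d\in O$. The premise of (14) therefore implies $\max_{r\in J}\langle a^r,d\rangle>0$ for these $d$. This function of $d$ has a positive minimum over the unit vectors of $O$, and the minimum depends only on $(O,J)$. Since $q-q'\in O$ and there are finitely many pairs $(O,J)$, the claim follows.

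Let $J(j,k)$ be the set of constraints of $P$ that are active at some $z^i$ with $j<i\le k$. Summing the normal cone inclusions gives

$$\nabla h(q^j)-\nabla h(q^k)\in\operatorname{cone}\{a^r\mid r\in J(j,k)\}.$$

Set $C_0=0$ and $C_s=\chi(C_{s-1}+2)$. We show by induction on $s$ that $|J(j,k)|\le s$ implies $\|q^j-q^k\|\le C_s\delta$. If $J(j,k)$ is empty, then $q^j=q^k$.

Otherwise, take $r\in J(j,k)$ and let $i\le k$ be the last index at which constraint $r$ is active. Then $J(i,k)\subseteq J(j,k)\setminus\{r\}$, and

$$\langle a^r,q^j\rangle\le b_r+\delta=\langle a^r,z^i\rangle+\delta\le\langle a^r,q^i\rangle+2\delta.$$

The induction hypothesis gives

$$\langle a^r,q^j-q^k\rangle\le\|q^i-q^k\|+2\delta\le(C_{s-1}+2)\delta.$$

Now (14) completes the induction, and we take $C_P=C_N$. □

We next show that the multipliers $\lambda^k=p^k_{\mathcal A}$ of the affine constraints obey a recursion of this kind.

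**Lemma 3.7** *Under Assumption 3.5, there is a polyhedron $\Lambda$ with $\Lambda\times\{p^*_{\mathcal N}\}\subseteq P^*$ and the following property. If $\ell_k\to f^*$ along an infinite set $\mathcal K$, then $p^k_{\mathcal N}\to p^*_{\mathcal N}$ along $\mathcal K$, and for large $k\in\mathcal K$ there are $z^k\in\Lambda$ with*

$$z^k-\lambda^k\to0,\qquad u^k_{\mathcal A}\in N_\Lambda(z^k).$$

**Proof.** All limits are taken along $\mathcal K$.

*Step 1: the non-affine constraints.* Consider the program obtained from (1) by absorbing the affine constraints into the domain of the objective. On that domain, its Lagrangian at $(x,p^k_{\mathcal N})$ is at least $L(x,p^k)$. Its dual level set at height $f^*$ contains $p^*_{\mathcal N}$.

If $\mu$ belongs to that level set, then $x^*$ minimizes $f+\langle\mu,g_{\mathcal N}\rangle$ subject to $g_{\mathcal A}\le0$, with value $f^*$. The polyhedral form of the sum rule [13, Theorem 23.8] supplies multipliers for the affine constraints, and these complete $\mu$ to a point of $P^*$. Thus $\mu=p^*_{\mathcal N}$. By (12) and Lemma 2.2, applied to the new program, $p^k_{\mathcal N}\to p^*_{\mathcal N}$.

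*Step 2: the differentiable terms.* Define

$$\varphi_k=f_0+\langle p^k_{\mathcal N},g_{\mathcal N}\rangle,\qquad\varphi=f_0+\langle p^*_{\mathcal N},g_{\mathcal N}\rangle,\qquad t^*=\nabla\varphi(x^*),$$

$$M(x,\lambda)=f_1(x)-f_1(x^*)+\langle\lambda,g_{\mathcal A}(x)\rangle.$$

By (8) and the sum rule, $y^k=t^k+v^k$ with $t^k\in\partial\varphi_k(x^k)$ and $v^k\in\partial_xM(x^k,\lambda^k)$. Put

$$\alpha_k=\varphi_k(x^*)-\varphi_k(x^k)-\langle t^k,x^*-x^k\rangle,$$

$$\delta_k=\langle v^k,x^k-x^*\rangle-M(x^k,\lambda^k)=\max_x\{\langle v^k,x-x^*\rangle-M(x,\lambda^k)\}.$$

Both numbers are nonnegative, the second because $M(x^*,\lambda^k)\le0$. Moreover,

$$\alpha_k+\delta_k=\varphi_k(x^*)+f_1(x^*)-\ell_k+\langle y^k,x^k-x^*\rangle\le f^*-\ell_k+\langle y^k,x^k-x^*\rangle\to0.$$

For small $s>0$, the subgradient inequality gives

$$\pm s\,t_i^k\le\varphi_k(x^*\pm se^i)-\varphi_k(x^*)+\alpha_k.$$

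Letting $k\to\infty$ and then $s\downarrow0$ shows that $t^k\to t^*$. Hence $(v^k,\delta_k)\to(-t^*,0)$.

*Step 3: the polyhedral terms.* Let

$$\Gamma=\{(v,\delta,\lambda)\mid\lambda\ge0,\ \ \langle v,x-x^*\rangle-M(x,\lambda)\le\delta\ \ \forall x\in\operatorname{dom}f_1\}.$$

If $g_{\mathcal A}(x)=Ax-b$, the supremum over $x$ of the left side is $f_1^*(v-A^\top\lambda)$ plus an affine function of $(v,\lambda)$. The conjugate $f_1^*$ is polyhedral [13, Theorem 19.2], so $\Gamma$ is a polyhedron. Set $\Lambda=\{\lambda\mid(-t^*,0,\lambda)\in\Gamma\}$. For $\lambda\in\Lambda$ and $x\in X$,

$$L\big(x,(\lambda,p^*_{\mathcal N})\big)\ge\varphi(x)-\langle t^*,x-x^*\rangle+f_1(x^*)\ge\varphi(x^*)+f_1(x^*)=f^*.$$

Thus $\Lambda\times\{p^*_{\mathcal N}\}\subseteq P^*$.

By (7), the affine function

$$(v,\delta,\lambda)\mapsto\langle v,x^k-x^*\rangle-f_1(x^k)+f_1(x^*)+\langle\lambda,u^k_{\mathcal A}\rangle-\delta$$

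is nonpositive on $\Gamma$ and vanishes at $(v^k,\delta_k,\lambda^k)\in\Gamma$. Its zeros in $\Gamma$ therefore form a face $\Phi_k$.

There are finitely many faces. Apply Lemma 2.3, with $T(v,\delta,\lambda)=(v,\delta)$, to each face that occurs infinitely often. For all large $k\in\mathcal K$, this gives $(-t^*,0,z^k)\in\Phi_k$ with $z^k-\lambda^k\to0$. By the definition of $\Phi_k$, the point $z^k$ maximizes $\langle\cdot,u^k_{\mathcal A}\rangle$ over $\Lambda$, which is the required inclusion. □

These lemmas yield the main dual result.

**Proposition 3.8** *Let Assumptions 2.4 and 3.5 hold. Suppose that $h$ is moderate, or that $h$ is separable and $P^*$ is bounded. Then the sequence $\{p^k\}$ of Algorithm 3.1 converges to a dual solution.*

**Proof.** Put $\Delta_k=\inf_{z\in P^*}D(z,p^k)$. By Lemmas 3.7 and 2.6, $\Delta_k\to0$ along every subsequence on which $\ell_k\to f^*$. Recall also that $\limsup_k\ell_k=f^*=q^*$. Hence, for each $\tau>0$, there is a $\gamma<f^*$ such that $\Delta_k\le\tau$ for all sufficiently large $k$ with $\ell_k>\gamma$.

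Since $P^*\subseteq P_\gamma$, (13) gives $\Delta_k\le\Delta_{j(k)}\le\tau$ for all large $k$. Therefore $\Delta_k\to0$. By (10) and (11), $c_k(f^*-\ell_k)\le\Delta_{k-1}$, so $\ell_k\to f^*$.

Lemma 3.7 now applies to the entire sequence. In particular, $p^k_{\mathcal N}\to p^*_{\mathcal N}$. Apply Lemma 3.6 to the polyhedron $\Lambda$ and the kernel $\sum_{i\in\mathcal A}h_i$. For large $j$ and all $k\ge j$,

$$\|\lambda^k-\lambda^j\|\le C_\Lambda\sup_{i\ge j}\|\lambda^i-z^i\|.$$

The right side tends to zero as $j\to\infty$. Thus $\{\lambda^k\}$ is a Cauchy sequence, and its limit lies in $\Lambda$. □

## 4 Analysis of the Primal Iterates

As in [4], call a sequence $\{w^k\}$ *asymptotically optimal* if $\limsup_kf(w^k)\le f^*$ and $\limsup_kg_i(w^k)\le0$ for all $i$. The first two results extend Propositions 4.3–4.5 of [4] to non-summable tolerances. The first uses a standard averaging argument; compare [19, 21].

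**Proposition 4.1** *Under Assumptions 2.1 and 2.4, the averages $\breve x^k=\sum_{j\le k}c_jx^j/\sum_{j\le k}c_j$ of the iterates of Algorithm 3.1 are asymptotically optimal.*

**Proof.** By (10) and (11), $\sum_{j\le k}c_j[L(x^j,z)-\ell_j]\le D(z,p^0)$ for all $z\ge0$. Convexity and Lemma 3.3 then give $\limsup_kL(\breve x^k,z)\le f^*$. The choice $z=0$ bounds the objective. If $Q_0(z^0)>-\infty$, the choice $z=z^0+te^i$ gives

$$\limsup_kg_i(\breve x^k)\le\frac{f^*-Q_0(z^0)}t\qquad\forall t>0.\qquad□$$

**Proposition 4.2** *Suppose, in addition, that $\{p^k\}$ is bounded, as it is under Proposition 3.4(ii) or 3.8. If $h$ is separable or $S\supset\mathbb R^m_+$, then $f(x^k)\to q^*$. If $S\supset\mathbb R^m_+$, then $\{x^k\}$ is asymptotically optimal.*

**Proof.** Proposition 3.4(i) and Lemma 2.6 give $\Delta_k=\inf_{z\in P^*}D(z,p^k)\to0$. Boundedness, (12), and Lemma 2.2 give $\limsup_k\ell_k\le q^*$. By (10) and (11),

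$$\frac{D(p^k,p^{k-1})}{c_k}+q^*-\ell_k\le\frac{\Delta_{k-1}}{c_k}.$$

Hence $\ell_k\to q^*$ and $D(p^k,p^{k-1})/c_k\to0$.

It follows that $(G(p^{k-1})-G(p^k))/c_k\to0$ for every continuous map $G$ on $\mathbb R^m_+$. This is clear along subsequences with $c_k\to\infty$. Along subsequences with $c_k$ bounded and $p^k$ convergent, it follows from Proposition 2.5.

Under either hypothesis on $h$, the function $G=D(0,\cdot)$ extends continuously to $\mathbb R^m_+$. Then (10) with $z=0$ gives $f(x^k)-\ell_k\to0$. If $S\supset\mathbb R^m_+$, we may also take $G=\nabla h$. This gives $u^k\to0$, and (7) gives asymptotic feasibility. □

We now turn to the rule (5), and to problems on which the multipliers may be unbounded.

**Assumption 4.3** *The set $X^*$ is nonempty and bounded, and one of the following holds:*

*(a) some $\tilde x\in X$ has $g(\tilde x)<0$;*

*(b) each $g_i$ is real-analytic on $\mathbb R^n$, and $f$ is the sum of a finite convex function and a proper polyhedral convex function.*

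Case (b) includes the problem of minimizing $x$ subject to $x^2\le0$, which has no multiplier. We therefore need an estimate that makes no reference to $P^*$. It is obtained by measuring distances to earlier iterates, a device used for subgradient methods in [16]. Combined with a monotone subsequence argument, this bounds the total decline of $\ell_k$ independently of the number of steps.

**Lemma 4.4** *Let $h$ be separable, and put $\nu=2^{2^m}$. Consider iterates satisfying (3) and $y^k\in\partial\phi_k(x^k)$. Suppose that $1\le a\le b$, $\tau>0$, and*

$$L(x^k,p^j)\ge\ell_j-\tau\qquad\text{whenever }a\le j<k\le b.$$

*Then $\ell_b\ge\ell_a-\nu\tau$.*

**Proof.** Suppose not. For $r=0,\dots,\nu$, let $k_r$ be the last index $k\in[a,b]$ with $\ell_k\ge\ell_a-r\tau$. Then $k_r<b$. By (9), $\ell_k\ge L(x^k,p^{k-1})\ge\ell_{k-1}-\tau$ for $a<k\le b$. Hence $k_0<k_1<\dots<k_\nu$. Write $q^r=p^{k_r}$.

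If $r<s$ and $k_s<k\le b$, then

$$\ell_k<\ell_a-s\tau\le\ell_{k_r}-\tau\le L(x^k,q^r).$$

By (10) and (11), $D(q^r,p^k)<D(q^r,p^{k-1})$. Consequently,

$$D(q^r,q^t)<D(q^r,q^s)\qquad\text{whenever }r<s<t. \tag{15}$$

By the Erdős–Szekeres theorem [6], every real sequence of length $N^2+1$ has a weakly monotone subsequence of length $N+1$. Applying this to the $m$ coordinates in turn produces $r<s<t$ such that $q_i^s$ lies between $q_i^r$ and $q_i^t$ for every $i$. Then (6) and separability give

$$D(q^r,q^t)-D(q^r,q^s)=D(q^s,q^t)+\sum_i\big(h_i'(q_i^t)-h_i'(q_i^s)\big)(q_i^s-q_i^r)\ge0,$$

contradicting (15). □

Fix $x^*\in X^*$ and a closed ball $B$, centered at $x^*$, whose interior contains all points within distance $1$ of $X^*$. The use of analyticity in the next lemma follows the idea of faithful convexity in [14].

**Lemma 4.5** *Under Assumption 4.3, for every $\rho>0$ there is a $\delta>0$ with the following property. If $\|y\|\le\delta$, $\|u\|_\infty\le\delta$, and $w$ minimizes $f-\langle y,\cdot\rangle$ over $\{x\in B\cap X\mid g(x)+u\le0\}$, then*

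$$\operatorname{dist}(w,X^*)\le\rho,\qquad|f(w)-f^*|\le\rho.$$

**Proof.** Consider minimizers $w^j$ corresponding to perturbations $(\hat y^j,\hat u^j)\to0$, and suppose $w^j\to\bar w$. By compactness of $B$, it suffices to show that $\bar w\in X^*$ and $f(w^j)\to f^*$. By lower semicontinuity of $f$ and $g$, both claims follow once we prove $\limsup_jf(w^j)\le f^*$.

In case (a), take a small $t>0$. The point $x^*+t(\tilde x-x^*)$ lies in $B$ and is feasible for the perturbed problems when $j$ is large. Hence $\limsup_jf(w^j)\le f^*+t(f(\tilde x)-f^*)$, and we let $t\downarrow0$.

In case (b), $X$ is a polyhedron on which $f$ is continuous, and $\bar w$ is feasible for (1). Put $d=(x^*-\bar w)/2$. We claim that $w^j+d$ is feasible for the $j$th perturbed problem when $j$ is large.

Its limit $\bar w+d$ is interior to $B$. If $g_i(\bar w+d)<0$, then constraint $i$ holds eventually. Otherwise, $g_i$ vanishes on the segment $[\bar w,x^*]$, and by analyticity on $\bar w+\mathbb Rd$. A finite convex function that is constant on a line is constant on every parallel line [13, Corollary 8.6.1], so $g_i(w^j+d)=g_i(w^j)$. The same alternative applies to the affine inequalities defining $X$, which proves the claim.

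Comparing $w^j$ with $w^j+d$ and taking limits gives $f(\bar w)\le f(\bar w+d)\le\frac12(f(\bar w)+f^*)$. Thus $\lim_jf(w^j)=f(\bar w)\le f^*$. □

**Proposition 4.6** *Let Assumptions 2.1, 2.4, and 4.3 hold. Suppose $h$ is separable, $S\supset\mathbb R^m_+$, and each $h_i'$ is uniformly continuous and unbounded on $[0,\infty)$. Run Algorithm 3.1 with (5) in place of (4). Then*

$$\operatorname{dist}(x^k,X^*)\to0,\qquad f(x^k)\to f^*,\qquad\limsup_kg_i(x^k)\le0\quad\forall i.$$

**Proof.** Since the $h_i'$ are unbounded, $h^\oplus$ is finite and differentiable everywhere. Since $X^*$ is nonempty and bounded, $q^*=f^*$ [13, Theorem 30.4].

The closed convex function $\psi=\max\{f-f^*,g_1,\dots,g_m\}$ is nonnegative and has zero set $X^*$. Its level set at height $1$ is therefore bounded [13, Corollary 8.7.1], and convexity gives a constant $C_0$ with

$$\|x-x^*\|\le C_0(1+\psi(x))\qquad\forall x. \tag{16}$$

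Fix $\rho\in(0,1]$, and take $\delta\le\rho$ from Lemma 4.5. Choose $\sigma>0$ such that $|h_i'(s)-h_i'(t)|\le\underline c\,\delta$ for all $i$ and all $s,t\ge0$ with $|s-t|\le\sigma$. Then choose $\tau\in(0,\delta]$ with $(\nu+4)\tau\le\sigma\delta$.

*Step 1: a starting index.* Take $z\ge0$ with $Q_0(z)\ge f^*-\tau$, and set

$$R_k=\frac{D(p^k,p^{k-1})}{c_k}+\big[f(x^k)-\langle z,u^k\rangle-Q_0(z)\big].$$

Both terms are nonnegative. By (10),

$$D(z,p^{k-1})-D(z,p^k)=c_k\big(R_k+Q_0(z)-\ell_k\big).$$

As $D\ge0$, we must have $R_k+Q_0(z)-\ell_k\le\tau$ for all $k$ in some infinite set $\mathcal K$. Using (8) at $x^*$, we obtain

$$\ell_k\ge f^*-2\tau,\qquad R_k\le2\tau+\|y^k\|\,\|x^k-x^*\|\qquad(k\in\mathcal K). \tag{17}$$

Let $\omega<\infty$ bound the variation of every $h_i'$ over intervals of length $1$ in $[0,\infty)$. For $s,t\ge0$,

$$|h_i'(s)-h_i'(t)|\le\omega+D_i(s,t).$$

This is clear if $|s-t|\le1$. Otherwise, restrict the integral $D_i(s,t)=\int_t^s(h_i'(r)-h_i'(t))\,dr$ to the unit interval adjacent to $s$.

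It follows that $\|u^k\|_\infty\le\omega/\underline c+R_k$ for $k\ge2$. Also, $g(x^k)\le-u^k$ and $f(x^k)-f^*\le R_k+\langle z,u^k\rangle$. By (16), $\|x^k-x^*\|\le C_1(1+R_k)$ for a constant $C_1$. Since $y^k\to0$, (17) shows that $\{x^k\}_{k\in\mathcal K}$ is bounded.

We can thus select $a\in\mathcal K$ so large that

$$\|y^a\|\,\|x-x^a\|\le\tau\quad\forall x\in B,\qquad\|y^k\|\max\{1,\operatorname{diam}B\}\le\tau\quad\forall k\ge a.$$

*Step 2: induction.* Let $k>a$, and assume $x^j\in B$ for $a<j<k$. By (8),

$$L(x,p^j)\ge\ell_j-\tau\qquad(x\in B\cap X,\ a\le j<k).$$

Lemma 4.4 and (17) therefore give $\ell_{k-1}\ge f^*-(\nu+2)\tau$.

The function $\phi_k$ is lower semicontinuous, being a supremum of functions $L(\cdot,p)$ plus constants, and it is finite at $x^*$. Let $\bar x$ be any minimizer of $\phi_k-\langle y^k,\cdot\rangle$ over $B$. Let $\bar p$ and $\bar u$ be the corresponding vectors of Lemma 3.2, with $C=B\cap X$. By (8) at $x^*$, $L(\bar x,\bar p)\le f^*+\tau$. Hence (9) and separability give

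$$\sum_i|\bar u_i|\,|p_i^{k-1}-\bar p_i|\le L(\bar x,\bar p)-L(\bar x,p^{k-1})\le(\nu+4)\tau\le\sigma\delta.$$

If $|\bar u_i|>\delta$ for some $i$, then $|p_i^{k-1}-\bar p_i|>\sigma$, contradicting this bound. So $\|\bar u\|_\infty\le\delta$.

By (7) and (8), $\bar x$ minimizes $f-\langle y^k,\cdot\rangle$ over $\{x\in B\cap X\mid g(x)+\bar u\le0\}$. Lemma 4.5 and (7) now yield

$$\operatorname{dist}(\bar x,X^*)\le\rho,\qquad|f(\bar x)-f^*|\le\rho,\qquad g_i(\bar x)\le\rho\quad\forall i. \tag{18}$$

Every minimizer of $\phi_k-\langle y^k,\cdot\rangle$ over $B$ is thus interior to $B$, and so is a global minimizer. The iterate $x^k$ is also a global minimizer. If it were outside $B$, the segment $[\bar x,x^k]$ would contain a minimizer on the boundary of $B$, which is impossible. Therefore $x^k\in B$, and $x^k$ satisfies (18).

By induction, (18) holds for $x^k$ whenever $k>a$. Since $\rho$ was arbitrary, the proof is complete. □

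**Corollary 4.7** *In the setting of Proposition 4.6, all limit points of $\{p^k\}$ are dual solutions. If the dual solution is unique or Assumption 3.5 holds, then $\{p^k\}$ converges.*

**Proof.** The sequence $\{x^k\}$ is bounded, so (4) holds after multiplying the tolerances by a constant. The kernel is moderate, and Propositions 3.4 and 3.8 apply. □

## 5 Extension to General Non-Unique Multipliers

We first show that Assumption 3.5(iii) cannot be omitted from Proposition 3.8.

**Proposition 5.1** *Suppose $\epsilon_k\to0$ and $\sum_k\epsilon_k^r=\infty$ for some $r>1$. There is a convex polynomial program, with a Slater point and a unique primal solution, on which the quadratic form of Algorithm 3.1 with $c_k=\beta=1$ can generate a non-convergent sequence $\{p^k\}$.*

**Proof.** Choose an even integer $s\ge2$ with $s/(s-1)\le r$, and consider

$$\min\ -x_0\quad\text{subject to}\quad x_0+x_1^s\le0,\quad x_0+x_2^s\le0.$$

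Here $(-1,0,0)$ is a Slater point, $X^*=\{0\}$, and $P^*=\{p\ge0\mid p_1+p_2=1\}$. Let $p^0=(\frac12,\frac12)$ and $t_k=\min\{\frac12,(\epsilon_k/s)^{1/(s-1)}\}$, so that $\sum_kt_k^s=\infty$.

Take $x^k=(-t_k^s/2,\,t_k,\,0)$ until the first multiplier exceeds $\frac34$. Then take $x^k=(-t_k^s/2,\,0,\,t_k)$ until it falls below $\frac14$, and repeat. Each update transfers $t_k^s/2\le\frac18$ from one multiplier to the other. The multipliers thus remain positive with sum $1$, and every phase ends. Finally, $\|x^k\|\le1$ and $\|\nabla\phi_k(x^k)\|\le st_k^{s-1}\le\epsilon_k$, so (4) holds. □

This drift can be suppressed by pulling each update slightly toward $p^0$. The device is due to Halpern [7]; see [20] for its use in proximal methods. The next result shows that it is compatible with the test (4) for every Bregman function.

**Proposition 5.2** *Let Assumptions 2.1 and 2.4 hold, and suppose a KKT pair $(x^*,p^*)$ exists. Choose $\theta_k\in(0,1]$ with*

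$$\theta_k\to0,\qquad\sum_k\theta_k=\infty,\qquad\frac{c_k\epsilon_k}{\theta_k}\to0.$$

*Modify Algorithm 3.1 by replacing $\nabla h(p^{k-1})$ in (2) and (3) with*

$$\xi^k=(1-\theta_k)\nabla h(p^{k-1})+\theta_k\nabla h(p^0).$$

*Then $\{p^k\}$ converges to the minimizer of $D(\cdot,p^0)$ over $P^*$.*

Whenever $c_k\epsilon_k\to0$, one may take $\theta_k=\min\{1,\,1/k+\sqrt{c_k\epsilon_k}\}$.

**Proof.** The closed strictly convex function $D(\cdot,p^0)$ has the single zero $p^0$, so its level sets are bounded. It therefore has a unique minimizer $z$ over $P^*$.

Lemma 3.2 applies with $u^k=(\xi^k-\nabla h(p^k))/c_k$. Thus (11) and (12) remain valid, and $\langle u^k,p^k-z\rangle\ge f^*-\ell_k$. Average (6) for $q=p^{k-1}$ and $q=p^0$, with $p=p^k$, to obtain

$$D(z,p^k)\le(1-\theta_k)D(z,p^{k-1})+\theta_kb_k,$$

where

$$b_k=D(z,p^0)-D(p^k,p^0)+\frac{c_k}{\theta_k}(\ell_k-f^*).$$

By (4) and (8), $\ell_k-f^*\le(1+\|x^*\|/\beta)\epsilon_k$.

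Suppose $b_k\ge\tau>0$ along a subsequence. Along it,

$$\limsup_kD(p^k,p^0)\le D(z,p^0)-\tau,\qquad\ell_k-f^*\ge-\frac{\theta_k}{c_k}D(z,p^0)\to0.$$

The subsequence is then bounded, and by (12) and Lemma 2.2 its limit points lie in $P^*$. This contradicts the choice of $z$.

Hence $\limsup_kb_k\le0$. For each $\tau>0$, we eventually have

$$[D(z,p^k)-\tau]_+\le(1-\theta_k)[D(z,p^{k-1})-\tau]_+.$$

Since $\sum_k\theta_k=\infty$, it follows that $D(z,p^k)\to0$. Proposition 2.5 gives $p^k\to z$. □

## 6 Existence of the Iterates

The existence argument of [4] does not use summability, and it covers all the variants considered here.

**Proposition 6.1** *Under Assumptions 2.1 and 2.4, if every $\epsilon_k$ is positive, then each iteration of Algorithm 3.1 can be carried out. The same holds for the variants in Propositions 4.6 and 5.2.*

**Proof.** Let $\xi$ denote $\nabla h(p^{k-1})$ or $\xi^k$, as appropriate. It lies in the range of $\nabla h$, which is the convex set $\operatorname{int}\operatorname{dom}h^*$ [13, Theorem 26.5]. Let $\hat x$ be feasible for (1). Since $h^\oplus\le h^*$ and $h^\oplus$ is nondecreasing, $\xi+c_kg(\hat x)$ is interior to $\operatorname{dom}h^\oplus$.

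Thus $\phi_k$ is a closed proper convex function. It is bounded below, because it majorizes $L(\cdot,z)$ plus a constant for a dual feasible $z$. By [4, Proposition 6.3], such a function has, for any positive $\epsilon_k$ and $\beta$, a point $x^k$ and subgradient $y^k$ satisfying (4). Taking $\beta=1$ also gives the inequality in (5).

Suppose $\xi+c_kg(x^k)$ were on the boundary of $\operatorname{dom}h^\oplus$. By essential smoothness, the directional derivative of $h^\oplus$ there toward $\xi+c_kg(\hat x)$ would be $-\infty$ [13, Lemma 26.2]. The directional derivative of $\phi_k$ at $x^k$ toward $\hat x$ would then be $-\infty$ as well, contradicting $y^k\in\partial\phi_k(x^k)$. Hence the gradient defining $p^k$ exists. □

## References

[1] M. M. Alves and B. F. Svaiter. A note on Fejér-monotone sequences in product spaces and its applications to the dual convergence of augmented Lagrangian methods. *Mathematical Programming* 155 (2016) 613–616.

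[2] R. Andrews, J. Carpentier, and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025).

[3] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35 (1991) 31–62.

[4] J. Eckstein. A practical general approximation criterion for methods of multipliers based on Bregman distances. *Mathematical Programming* 96 (2003) 61–86. Statement numbers refer to RUTCOR Research Report 61-2000, revised July 2002.

[5] J. Eckstein and P. J. S. Silva. A practical relative error criterion for augmented Lagrangians. *Mathematical Programming* 141 (2013) 319–348.

[6] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2 (1935) 463–470.

[7] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society* 73 (1967) 957–961.

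[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[9] K. C. Kiwiel. Proximal minimization methods with generalized Bregman functions. *SIAM Journal on Control and Optimization* 35 (1997) 1142–1168.

[10] E. Laude. All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026).

[11] X. Li, R. T. Rockafellar, and D. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519 (2026).

[12] P.-E. Maingé. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Analysis* 16 (2008) 899–912.

[13] R. T. Rockafellar. *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

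[14] R. T. Rockafellar. Ordinary convex programs without a duality gap. *Journal of Optimization Theory and Applications* 7 (1971) 143–148.

[15] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* 1 (1976) 97–116.

[16] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *Proceedings of the 30th International Conference on Machine Learning* (2013) 71–79.

[17] M. V. Solodov and B. F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Mathematics of Operations Research* 25 (2000) 214–230.

[18] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112 (1989) 189–193.

[19] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming* 60 (1993) 1–19.

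[20] H.-K. Xu. Iterative algorithms for nonlinear operators. *Journal of the London Mathematical Society* 66 (2002) 240–256.

[21] Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. *Mathematical Programming* 185 (2021) 199–244.

[22] W. Yin and S. Osher. Error forgetting of Bregman iteration. *Journal of Scientific Computing* 54 (2013) 684–695.

[23] A. J. Zaslavski. Convergence of a proximal point method in the presence of computational errors in Hilbert spaces. *SIAM Journal on Optimization* 20 (2010) 2413–2421.
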